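# Near-Optimal Regret for Bandit Convex Optimization on Mixed-Integer and Other Non-Convex Decision Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full feedback, Lipschitz costs can be learned with $O(\sqrt T)$ regret on any bounded decision set, convex or not. With bandit feedback, the known methods that attain this rate for general convex costs explore by playing convex combinations of feasible points, which a non-convex decision set forbids. This paper shows that the rate survives whenever the decision set has a finite Helly number. The costs are convex, take values in $[0,1]$ on a compact set $\mathcal K\subset\mathbb R^n$, and are chosen by an oblivious adversary. The player must play in $\mathcal K$ and sees one cost value per iteration.

If $\mathcal K$ has Helly number $h$, the minimax regret is at most $(2nh)^{O(n^4h)}\sqrt T\ln T$. Exponential dependence on $h$ is necessary already in $\mathbb R^3$. For the mixed-integer points of a compact convex set with $k$ integer and $d$ continuous variables, the regret is at most $O(\ln 2k)^{3k}(d+1)^{11}\sqrt T\ln^{5/2}T$, whatever the ranges of the variables. A factor $1.45^k$ is necessary in the worst case. Our strategies are obtained through minimax duality and are not claimed to be computationally efficient.

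**Additional Key Words and Phrases:** Online non-convex learning, bandit convex optimization, mixed-integer optimization, Helly number, regret

## 1 INTRODUCTION

### 1.1 Background and Motivation

Online Convex Optimization assumes that both the costs and the decision set are convex. Yang, Deng, Hajiesmaili, Tan and Wong [27] remove both assumptions. Their recursive weighting algorithm has $O(\sqrt T)$ regret for Lipschitz costs on any bounded subset of $\mathbb R^n$, provided that each cost function is revealed in full. They leave open the bandit case, in which the player sees only the cost of its own decision [27, Section 6.2].

In the bandit case the two assumptions play different roles. Convexity of the costs cannot simply be dropped, because the optimal regret exponent for general Lipschitz costs is $(n+1)/(n+2)$ [18]. On the other hand, regret $\tilde O(\sqrt T)$ is attainable when the costs and the decision set are both convex [9]. The remaining question is whether the decision set has to be convex.

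This question covers many of the applications that motivate non-convex learning. A portfolio with round lots and a bound on the number of assets has a convex risk function and a non-convex feasible set. The same is true of allocating indivisible servers, or of placing a facility among obstacles. An infeasible decision cannot be tried in these problems, even for exploration.

The obvious reductions give weak guarantees. Treating each assignment of $k$ integer variables of range $W$ as a separate arm costs a factor $W^{k/2}$. Ignoring the convexity of the costs gives the exponent $(n+1)/(n+2)$.

### 1.2 Related Results

For convex decision sets, $\tilde O(\sqrt T)$ bandit regret was proved in one dimension by Bubeck, Dekel, Koren and Peres [8] and in all dimensions by Bubeck and Eldan [9]. Hazan and Li [16] gave an explicit algorithm in fixed dimension. The dependence on the dimension was later improved in [19] and [3]. Recent work on non-convex bandits uses a second evaluation per iteration [13] or a reparameterization that makes the problem convex [4].

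For non-convex feasible sets, the closest results are offline. Basu, Conforti, Cornuéjols, Weismantel and Weltge [5] show that the Helly number bounds the size of optimality certificates made of values *and subgradients*. Basu and Oertel [6] use it to analyze cutting-plane methods with a first-order oracle. Veselov, Gribanov, Zolotykh and Chirkov [26] minimize a fixed function over integer points in fixed dimension using exact comparisons. Cheng, Zheng, Molinaro and Basu [10] study the sample complexity of stochastic optimization with integer variables. Helly-type numbers also govern proper online classification [15]. None of these works gives a regret bound for changing convex costs observed through one value each.

### 1.3 Our Contributions and Adopted Techniques

All results concern convex costs with values in $[0,1]$ on a compact decision set, and an oblivious adversary.

▷ **Every set of finite Helly number admits $O(\sqrt T\ln T)$ regret** (Theorem 4.1). The constant depends only on the dimension and the Helly number. As a consequence, the worst-case regret over the compact convex sections of a closed set is either $O(\sqrt T\ln T)$ or equal to $T$ (Corollary 4.2).

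▷ **Mixed-integer sets admit $\tilde O(\sqrt T)$ regret with a nearly single-exponential constant** (Theorem 5.1). The bound is $2^{O(k\ln\ln k)}$ in the number of integer variables, polynomial in the number of continuous variables, and independent of their ranges.

▷ **The exponential factors are necessary** (Theorem 6.1). The regret can be $\Omega(e^{h/60}\sqrt T)$ on a subset of $\mathbb R^3$ with Helly number at most $h$. It can be $\Omega(1.45^k\sqrt T)$ on the integer points of a polytope in $\mathbb R^k$.

The main tool is a *test set*. This is a finite set of feasible points at which approximate values of a convex function certify that the function is positive on the whole decision set. We construct test sets whose size does not depend on the function or on the required accuracy.

The construction peels off thin layers between level sets. Since values do not determine subgradients, it has to branch at every layer, and the number of layers is unbounded. The key step shows that the Helly number bounds the number of layers visited *along any one branch*.

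The passage from tests to regret follows the approach of [8, 9, 24], with a penalized decision rule in the spirit of [14]. For lattices we use the recursion on flat directions that originates in integer programming [11, 17, 20], together with the theorem of Reis and Rothvoss [22].

### 1.4 Basic Notations and Organizations

The letters $c_0,c_1,\dots$ denote positive absolute constants. A *tangent* of a convex function $g$ at $y$ is an affine function $a\le g$ with $a(y)=g(y)$. A *convex body* is a compact convex set with nonempty interior. Besides the theorems of Helly, Carathéodory and John, we use the following standard facts in $\mathbb R^n$.

* **(F1)** If a convex body $H$ has centroid $o$, then $-(H-o)\subset n(H-o)$.
* **(F2)** A convex body $H$ satisfies $\operatorname{vol}(H-H)\le4^n\operatorname{vol}H$ [23]. It contains a centrally symmetric convex body of volume at least $2^{-n}\operatorname{vol}H$ [25].
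* **(F3)** In any norm, an $s$-separated subset of a ball of radius $r$ has at most $(1+2r/s)^n$ points. Hence that many balls of radius $s$ cover the ball.

Section 2 defines the problem. Section 3 constructs test sets, and Section 4 turns them into a regret bound. Section 5 treats mixed-integer sets, and Section 6 proves the lower bounds. Sections 7 and 8 discuss extensions and conclude. Three supporting proofs appear in Appendix A.

## 2 PROBLEM SETTING OF BANDIT LEARNING ON NON-CONVEX SETS

Let $\mathcal K\subset\mathbb R^n$ be nonempty and compact, and let $T\ge2$. Let $\mathcal F$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ with $f(\mathcal K)\subset[0,1]$. No bound on the Lipschitz constant is imposed.

The adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. At iteration $t$, the player chooses $x_t\in\mathcal K$, possibly at random, and observes only $f_t(x_t)$. The player knows $\mathcal K$ and $T$. The minimax regret is

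$$
\mathrm{regret}_T(\mathcal K)=\inf_{\mathfrak A}\ \sup_{f_1,\dots,f_T\in\mathcal F}\Big\{\sum_{t=1}^T\mathbb E f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\Big\},
$$

where $\mathfrak A$ ranges over the player's strategies. If $\mathcal K$ has at least two points, random linear costs give the standard lower bound $\Omega(\sqrt T)$.

**Definition 1.** The *Helly number* $h(\mathcal Z)$ of a nonempty closed set $\mathcal Z$ is the least $h\ge1$ with the following property. Every finite family of closed convex sets with no common point in $\mathcal Z$ has a subfamily of at most $h$ members with no common point in $\mathcal Z$. If there is no such $h$, then $h(\mathcal Z)=\infty$.

A *section* of $\mathcal Z$ is a nonempty set $\mathcal Z\cap C$ with $C$ closed and convex. Intersecting each member of a family with $C$ shows that $h(\mathcal Z\cap C)\le h(\mathcal Z)$.

**Example 1.** A convex set has Helly number at most $n+1$. The set $\mathbb Z^k\times\mathbb R^d$ has Helly number $2^k(d+1)$ [2, 7, 12].

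For another example, remove from $\mathbb R^n$ any collection of disjoint open polyhedra, each defined by at most $r$ inequalities. What remains has Helly number at most $(n+1)r$. Indeed, a nonempty convex intersection that misses the remaining set is connected, so it lies in one polyhedron. By Helly's theorem, each of the $r$ complementary halfspaces is excluded by $n+1$ members of the family. The Sierpiński carpet is a section of such a set.

**Definition 2.** Let $u$ be convex and positive on $\mathcal K$. A finite set $\mathcal S\subset\mathcal K$ is a *$\delta$-test set* for $u$ if every convex function $g$ with the same domain as $u$ satisfies

$$
|g-u|\le\delta u\ \text{ on }\mathcal S\quad\Longrightarrow\quad g>0\ \text{ on }\mathcal K .
$$

The tolerance is relative. A test point with a large value is expensive to play, but its value is needed only roughly.

*Table 1. Summary of the main notations*

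| Notation | Description |
|---|---|
| $\mathcal K$, $h$ | Decision set and an upper bound on its Helly number |
| $\mathcal F$ | Convex costs with values in $[0,1]$ on $\mathcal K$ |
| $u$, $g$ | Reference function and function under test |
| $\mathcal S$, $\delta$ | Test set and its relative tolerance |
| $P_j$, $B_j$, $\lambda_j$ | Region, layer and level of a node at depth $j$ |
| $\mathcal G$ | Finite set of comparators |
| $k$, $d$ | Numbers of integer and continuous variables |

## 3 RECURSIVE CONSTRUCTION OF TEST SETS

This section proves the geometric statement behind the general regret bound.

**Theorem 3.1.** *Let $\mathcal K\subset\mathbb R^n$ be compact with Helly number at most $h$. Every convex $u:\mathbb R^n\to\mathbb R$ that is positive on $\mathcal K$ has a $\frac1{68n^2}$-test set of size at most $(45n^2h)^{121n^4h}$.*

### 3.1 Covering a Layer

For a compact set $B$ and a point $p\in B$, let

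$$
M_B(p)=\{v:\ p+v\in\operatorname{conv}B,\ \ p-v\in\operatorname{conv}B\}.
$$

This compact, convex and symmetric set is the Macbeath region of $p$ [21], translated to the origin. Put $\alpha=2(n+1)$.

**Lemma 3.2.** *If $B$ is compact with Helly number at most $h$, there are $p_1,\dots,p_h\in B$, called centers, such that*

$$
B\subset\bigcup_{i=1}^h\big(p_i+\alpha M_B(p_i)\big).
$$

*Proof.* Fix $\kappa>0$, and let $\mathcal L_\kappa$ be the cone of affine functions that are nonnegative on the $\kappa$-neighborhood of $B$. For $p\in B$, the set $\{\ell\in\mathcal L_\kappa:\ell(p)=1\}$ is an $n$-dimensional convex body. Let $\ell_p$ be its centroid.

For $x\in B$, the map $\ell\mapsto\ell(x)$ is nonnegative on this body. By (F1) and homogeneity,

$$
\ell(x)\le(n+1)\,\ell_p(x)\,\ell(p)\qquad\text{for all }\ell\in\mathcal L_\kappa .
$$

The halfspaces $\{\ell_p\ge2\}$, $p\in B$, have no common point in $B$, because $\ell_p(p)=1$. By compactness and the Helly property, $h$ of them have no common point in $B$. We thus obtain $h$ points such that each $x\in B$ satisfies $\ell(x)\le\alpha\ell(p)$ on $\mathcal L_\kappa$ for one of these points $p$.

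Let $\kappa\to0$ along a sequence on which the $h$ points converge to $p_1,\dots,p_h$. For a given $x$, some index $i$ works infinitely often. If an affine $\ell$ is nonnegative on $B$, then $\ell+\kappa\|\nabla\ell\|_2\in\mathcal L_\kappa$. Passing to the limit gives $\ell(x)\le\alpha\ell(p_i)$ for every such $\ell$.

Set $v=(x-p_i)/\alpha$. Convexity gives $p_i+v\in\operatorname{conv}B$. Moreover, $\ell(p_i-v)\ge\ell(p_i)-\ell(x)/\alpha\ge0$ for every affine $\ell$ that is nonnegative on $B$. Hence $p_i-v\in\operatorname{conv}B$ as well. □

For each center $p$, choose a basis of the span of $M_B(p)$ that consists of vectors in $M_B(p)$ and has the largest determinant in absolute value. Pad it with zero vectors to obtain $v_{p,1},\dots,v_{p,n}$. By Cramer's rule,

$$
M_B(p)\subset\Big\{\sum_{i=1}^n s_iv_{p,i}:\ |s_i|\le1\Big\}.\tag{1}
$$

### 3.2 Recursive Cutting Policy

Set $\eta=1/(34n^2)$ and $w=40n^2$, so that $(1+\eta)^w\ge e^{40/35}>3$. Fix an auxiliary number $L>0$, which is removed at the end of the proof.

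Algorithm 1 builds a tree. A node at depth $j$ carries a closed convex region $P_j$ that meets $\mathcal K$, together with the points $y_1,\dots,y_{j-1}$ chosen by its ancestors. The root has depth $1$ and region $P_1=\mathbb R^n$.

---

**Algorithm 1.** Processing a node at depth $j$

1. Choose a minimizer $y_j$ of $u$ on $\mathcal K\cap P_j$. Put $\lambda_j=u(y_j)$ and
$$B_j=\mathcal K\cap P_j\cap\{u\le(1+\eta)\lambda_j\}.$$

2. Apply Lemma 3.2 to the section $B_j$. Add $y_j$ and all centers to $\mathcal S$. For each point $p\pm v_{p,i}$, also add at most $n+1$ points of $B_j$ whose convex hull contains it.

3. For each center $p$, let $A_p$ be the polytope of affine functions $a$ satisfying
$$
\begin{aligned}
&a(p)\ge(1-\eta)\lambda_j,\qquad a(p\pm v_{p,i})\le(1+\eta)^2\lambda_j\quad(1\le i\le n),\\
&a(y_i)\le\tfrac25\lambda_j\quad(1\le i\le j-w),\qquad\|\nabla a\|_\infty\le L .
\end{aligned}\tag{2}
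$$
Fix an ordering of its vertices.

4. Say that $x\in\mathcal K\cap P_j$ *survives* if every $A_p$ has a vertex $a$ with $a(x)\le0$. For such an $x$, let $a_p$ be the first such vertex of $A_p$, and put
$$R_j=\{z:\ a_p(z)\le\tfrac25\lambda_j\text{ for every center }p\}.$$
For each distinct set $R_j$ that arises, create one child with region $P_{j+1}=P_j\cap R_j$.

---

A surviving point belongs to the region of the child that it defines, so every region meets $\mathcal K$. The tree depends on $u$ and $L$, but not on the function being tested.

**Lemma 3.3.** *Each $R_j$ is disjoint from $B_j$. Consequently, $\lambda_{j+1}>(1+\eta)\lambda_j$ along every branch.*

*Proof.* Let $z\in B_j$, and choose a center $p$ with $z\in p+\alpha M_{B_j}(p)$. The first line of (2) gives $|\langle\nabla a_p,v_{p,i}\rangle|\le4\eta\lambda_j$ for every $i$. By (1),

$$
a_p(z)\ge(1-\eta-4n\alpha\eta)\lambda_j\ge(1-17n^2\eta)\lambda_j=\tfrac12\lambda_j .
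$$

Thus $z\notin R_j$. □

The next lemma is the reason why the size of the test set does not depend on the range of $u$.

**Lemma 3.4.** *Every node has depth at most $hw+1$.*

*Proof.* Consider a branch that reaches depth $J+1$, and the closed convex sets

$$
R_j'=R_j\cap\{u\le\lambda_J\},\qquad j=1,\dots,J.
$$

They have no common point in $\mathcal K$, since $u>\lambda_J$ on $\mathcal K\cap P_{J+1}$.

All of $y_1,\dots,y_J$ lie in $\mathcal K\cap\{u\le\lambda_J\}$. The set $R_j$ contains $y_i$ when $i>j$, because $y_i\in P_i\subset R_j$. It also contains $y_i$ when $i\le j-w$, by (2). Each $R_j'$ therefore misses at most $w$ of these $J$ points.

By the Helly property, at most $h$ of the sets $R'_j$ already have no common point in $\mathcal K$. Each $y_i$ is missed by one of them, so $J\le hw$. □

### 3.3 Size and Correctness

*Proof of Theorem 3.1.* Let $m=45n^2h$. By Lemma 3.4, the system (2) has at most $hw+4n+1\le m$ inequalities in $n+1$ variables. The polytopes of a node therefore have $V\le hm^{n+1}$ vertices in total.

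The child defined by $x$ depends only on which of the $V$ inequalities $a(x)\le0$ hold. In $\mathbb R^n$ there are at most $\sum_{i\le n}\binom Vi\le(V+1)^n\le m^{3n^2}$ such patterns. So the tree has at most $2m^{3n^2hw}$ nodes. Each node contributes at most $6n^2h$ points, and hence

$$
|\mathcal S|\le N:=m^{121n^4h}.
$$

Now let $g$ be convex, with $|g-u|\le\eta u$ on $\mathcal S$ and with all subgradients on $\mathcal K$ bounded by $L$ in the maximum norm. At any node, a tangent $a$ of $g$ at a center $p$ belongs to $A_p$:

* $a(p)=g(p)\ge(1-\eta)\lambda_j$.
* $a(p\pm v_{p,i})\le g(p\pm v_{p,i})\le(1+\eta)^2\lambda_j$, by convexity and Step 2.
* For $i\le j-w$, Lemma 3.3 gives $\lambda_i\le\lambda_j/3$. Thus $a(y_i)\le(1+\eta)\lambda_i\le\frac25\lambda_j$.

Suppose that $g(x)\le0$ for some $x\in\mathcal K$. Every such tangent has $a(x)\le0$, so every $A_p$ has a vertex with the same property. Then $x$ survives at every node whose region contains it. This produces an infinite branch and contradicts Lemma 3.4. Hence $g>0$ on $\mathcal K$.

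To remove $L$, regard the set built with parameter $L$ as a tuple $\mathcal S_L\in\mathcal K^N$. Choose a sequence $L\to\infty$ along which $\mathcal S_L$ converges to a tuple $\mathcal S_\infty$. Let $g:\mathbb R^n\to\mathbb R$ be convex with $|g-u|\le\eta u/2$ on $\mathcal S_\infty$. For large $L$ in the sequence, continuity gives $|g-u|\le\eta u$ on $\mathcal S_L$, and $L$ bounds the subgradients of $g$ on $\mathcal K$. Thus $\mathcal S_\infty$ is an $\eta/2$-test set. □

**Remark 1. (Difference from first-order certificates)** When subgradients are available, $h$ tangents certify optimality [5]. Approximate values only confine each tangent to a polytope, and different points $x$ exploit different vertices of that polytope. Section 6 shows that the resulting exponential growth cannot be avoided.

## 4 REGRET ANALYSIS FOR SETS OF FINITE HELLY NUMBER

**Theorem 4.1.** *If $\mathcal K\subset\mathbb R^n$ is compact with Helly number at most $h$, then*

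$$
\mathrm{regret}_T(\mathcal K)\le(2nh)^{c_0n^4h}\,\sqrt T\,\ln T .
$$

**Corollary 4.2.** *Let $\mathcal Z\subset\mathbb R^n$ be nonempty and closed. The supremum of $\mathrm{regret}_T(\mathcal K)$ over the compact sections $\mathcal K$ of $\mathcal Z$ is $O(\sqrt T\ln T)$ if $h(\mathcal Z)<\infty$. Otherwise it equals $T$.*

The first case of the corollary follows from the theorem. The second is proved in Appendix A.1.

**Remark 2. (Scope of the dichotomy)** In the second case the hard section may depend on $T$. The corollary does not assert linear regret on each fixed compact set of infinite Helly number.

As in [27], we separate the regret due to imperfect choice among finitely many comparators from the regret due to imperfect discretization. The first part uses tests in an averaged form.

**Definition 3.** The set $\mathcal K$ is *$\Gamma$-testable at accuracy $\varepsilon$* if the following holds for every $f\in\mathcal F$, where $f^*=\min_{\mathcal K}f$. There is a probability measure $\nu$ on $\mathcal K$ such that

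$$
\int\Big(\frac{g-f}{f-f^*+\varepsilon}\Big)^2d\nu\ge\frac1\Gamma\qquad\text{for all }g\in\mathcal F\text{ with }\min_{\mathcal K}g\le f^*-\varepsilon .\tag{3}
$$

**Lemma 4.3.** *Suppose that $\mathcal K$ is $\Gamma$-testable at every accuracy in $[1/T,1]$. Let $\mathcal G\subset\mathcal K$ be nonempty with $\ln|\mathcal G|\le\Lambda$, where $\Lambda>0$. Some strategy has regret at most $1+\sqrt{2\Gamma\Lambda T\ln T}$ against the best point of $\mathcal G$.*

*Proof.* Let the player replace each observation $f_t(x_t)$ by a random bit with that mean. A deterministic policy maps bit strings of length less than $T$ to $\mathcal K$. These policies form the compact space $\mathcal K^{2^T-1}$, on which the expected regret for a fixed cost sequence is continuous.

Apply the minimax theorem to probability measures on this space and finitely supported priors on cost sequences. It shows that it suffices to bound the expected regret under each known, finitely supported prior.

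Fix such a prior, and let $x^*$ be a best point of $\mathcal G$ in hindsight. Write $\mathbb E_t$ for expectation given the bits before iteration $t$. Put

$$
f=\mathbb E_tf_t,\qquad g=\mathbb E_t[f_t\mid x^*],\qquad\sigma_t^2(y)=\mathbb E_t\big(g(y)-f(y)\big)^2 .
$$

Both $f$ and $g$ belong to $\mathcal F$. For a parameter $\gamma>0$, play a maximizer $x_t\in\mathcal K$ of

$$
\gamma\sigma_t^2(y)-\big(f(y)-f^*\big),
$$

and let $\beta\ge0$ be the maximum. Then $\sigma_t^2\le(f-f^*+\beta)/\gamma$ on $\mathcal K$.

Let $\Delta=f^*-\min_{\mathcal K}g\le1$. For $\max\{\beta,1/T\}\le\varepsilon\le1$, inequality (3) gives

$$
\Pr\nolimits_t[\Delta\ge\varepsilon]\le\Gamma\int\frac{\sigma_t^2}{(f-f^*+\varepsilon)^2}\,d\nu\le\frac{\Gamma}{\gamma\varepsilon}.
$$

Integrating over $\varepsilon$ yields $\mathbb E_t\Delta\le\beta+1/T+\Gamma\ln T/\gamma$. Therefore

$$
\mathbb E_t\big[f_t(x_t)-f_t(x^*)\big]\le f(x_t)-f^*+\mathbb E_t\Delta\le\gamma\sigma_t^2(x_t)+\frac1T+\frac{\Gamma\ln T}\gamma .
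$$

By Pinsker's inequality, the conditional mutual information between $x^*$ and the bit of iteration $t$ is at least $2\sigma_t^2(x_t)$. The chain rule gives $\sum_t\mathbb E\sigma_t^2(x_t)\le\Lambda/2$. The total regret is thus at most $\gamma\Lambda/2+1+\Gamma T\ln T/\gamma$. Optimizing $\gamma$ finishes the proof. □

A Euclidean net cannot serve as $\mathcal G$, because the costs may be arbitrarily steep. Shrinking the comparator toward an interior point may leave $\mathcal K$. The Helly property supplies a substitute.

**Lemma 4.4.** *If $\mathcal K$ has Helly number at most $h$, there is $\mathcal G\subset\mathcal K$ with*

$$
\ln|\mathcal G|\le(h+1)\big(\ln h+n\ln(17nT)\big)
$$

*such that $\min_{\mathcal G}f\le\min_{\mathcal K}f+1/T$ for every $f\in\mathcal F$.*

*Proof.* Put $\varepsilon=1/T$. For every section $B$ of $\mathcal K$, fix centers as in Lemma 3.2. For each center $p$, use (F3) to fix a cover of $p+\alpha M_B(p)$ by at most $(1+4\alpha/\varepsilon)^n\le(17nT)^n$ translates of $\frac\varepsilon2M_B(p)$.

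Given $x\in\mathcal K$, start from $K_1=\mathcal K$. For $j=1,\dots,h+1$, choose a center $p_j$ of $K_j$ and one of its translates that contains $x$. Let $K_{j+1}$ be the intersection of $K_j$ with this translate. As $x$ varies, at most $(h(17nT)^n)^{h+1}$ sequences $(p_1,\dots,p_{h+1})$ occur.

Any $h$ of the $h+1$ sets $\operatorname{conv}\{p_i:i\ne j\}$ share one of the points $p_i$. So all of them share a point $z\in\mathcal K$, as in Hoffman's argument [7]. Let $\mathcal G$ contain one such $z$ for each sequence.

Let $\ell$ be affine and nonnegative on $\mathcal K$. For $i>j$ we have $x-p_i\in\varepsilon M_{K_j}(p_j)$, and hence

$$
\ell(p_i)\ge\ell(x)-\varepsilon\,\ell(p_j).
$$

Apply this to the first index $j$ with $\ell(p_j)<\ell(x)$, if there is one. It follows that $\ell(p_i)\ge(1-\varepsilon)\ell(x)$ for all but at most one index $i$. By the choice of $z$, we get $\ell(z)\ge(1-\varepsilon)\ell(x)$.

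Finally, let $f\in\mathcal F$ and take $\ell=1-a$, where $a$ is a tangent of $f$ at $z$. Then $1-f(z)\ge(1-\varepsilon)(1-f(x))$, which gives $f(z)\le f(x)+\varepsilon$. □

Applying Lemma 4.4 to the average cost shows that discretization adds at most $1$ to the regret. Under the assumptions of both lemmas,

$$
\mathrm{regret}_T(\mathcal K)\le2+\sqrt{2\Gamma(h+1)\big(\ln h+n\ln(17nT)\big)\,T\ln T}.\tag{4}
$$

*Proof of Theorem 4.1.* Given $f$ and $\varepsilon$, apply Theorem 3.1 to $u=f-f^*+\varepsilon$. If $\min_{\mathcal K}g\le f^*-\varepsilon$, then $g-f^*+\varepsilon$ is not positive on all of $\mathcal K$. Hence $|g-f|>u/(68n^2)$ at some test point. The uniform measure on the test set satisfies (3) with

$$
\Gamma=(68n^2)^2(45n^2h)^{121n^4h}.
$$

Substituting into (4) proves the theorem. □

## 5 MIXED-INTEGER DECISION SETS

For mixed-integer sets, Theorem 4.1 is doubly exponential in $k$ and exponential in $d$. The lattice structure gives a much better bound.

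**Theorem 5.1.** *Let $k\ge1$ and $d\ge0$. Let $\mathcal K=C\cap(\mathbb Z^k\times\mathbb R^d)$ be nonempty, where $C$ is compact and convex. Then*

$$
\mathrm{regret}_T(\mathcal K)\le(c_1\ln2k)^{3k}\,(d+1)^{11}\,\sqrt T\,\ln^{5/2}T .
$$

### 5.1 Test Sets for Integer Points

For a convex body $H\subset\mathbb R^j$, the *covering radius* $\mu(H)$ is the least $r$ such that every translate of $rH$ meets $\mathbb Z^j$. Define

$$
\mu_{\rm KL}(H)=\max_\pi\Big(\frac{\det\pi(\mathbb Z^j)}{\operatorname{vol}_i\pi(H)}\Big)^{1/i},
$$

where $\pi$ ranges over orthogonal projections of rank $i\ge1$ for which $\pi(\mathbb Z^j)$ is a lattice. Reis and Rothvoss [22] prove that there is $\rho=O(\ln^32k)$, $\rho\ge1$, such that every convex body of dimension $j\le k$ satisfies

$$
\mu_{\rm KL}(H)\le\mu(H)\le\rho\,\mu_{\rm KL}(H).\tag{5}
$$

We use two known consequences of (5). First, applying (F2) to the projections gives

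$$
\mu(H)\le4\rho\,\mu(H-H).\tag{6}
$$

The second consequence is the following slicing statement.

**Lemma 5.2.** *Let $D=-D$ be a convex body in $\mathbb R^j$, $j\le k$, with $\mu(D)>1/(64\rho)$. For some $i\ge1$, the integer points of any translate of $24D$ lie in at most $(1537\rho^2)^i$ rational affine subspaces of dimension $j-i$.*

*Proof.* Write $\mu=\mu(D)$. By (5), some projection $\pi$ of rank $i$ has $\operatorname{vol}_i\pi(D)\le(\rho/\mu)^i\det\pi(\mathbb Z^j)$. The set $\mu\pi(D)$ contains a fundamental domain of $\pi(\mathbb Z^j)$. Comparing volumes, a translate of $24\pi(D)$ contains at most $((24+\mu)\rho/\mu)^i\le(1537\rho^2)^i$ points of that lattice. Take their preimages under $\pi$. □

**Lemma 5.3.** *Let $C\subset\mathbb R^k$ be compact and convex. Let $u:C\to\mathbb R$ be convex, lower semicontinuous and positive on $C\cap\mathbb Z^k$. Then $u$ has a $\delta$-test set in $C\cap\mathbb Z^k$ of size at most $(2600\rho^2)^k$, where $\delta=\frac1{208(k+1)}$.*

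*Proof.* Keep $\delta$ and $\rho$ fixed, and put $b=2600\rho^2$. We prove the bound $b^j$ in dimension $j\le k$ by induction. The induction hypothesis applies inside any rational affine subspace after choosing a basis for its integer points.

The cases $j=0$ and $C\cap\mathbb Z^j=\emptyset$ are trivial. If $C$ has empty interior, pass to the affine hull of its integer points. We may therefore assume that $C$ is a convex body.

Scale $u$ so that its minimum over $C\cap\mathbb Z^j$ is $u(y_0)=1$. For $t>0$, put

$$
Q_t=\{z\in C:u(z)\le1+t\},\qquad D_t=Q_t-Q_t .
$$

These are convex bodies, and convexity of $u$ gives

$$
Q_{at}-y_0\subset a(Q_t-y_0)\qquad(a\ge1).\tag{7}
$$

Call $t\in\{\delta,2\delta,4\delta,\dots\}$ *wide* if $\mu(D_t)\le1/(64\rho)$. If no $t$ is wide, choose $t$ with $C\cap\mathbb Z^j\subset Q_t\subset y_0+D_t$. Apply Lemma 5.2 and take the union of the inductive test sets of the slices. Its size is at most

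$$
(1537\rho^2)^ib^{j-i}\le1537\rho^2b^{j-1}.\tag{8}
$$

Otherwise, let $t$ be the smallest wide value. Write $Q=Q_t$ and $D=D_t$, and let $\|\cdot\|$ be the norm with unit ball $D$. We build the test set in three parts. Throughout, $g:C\to\mathbb R$ is a convex function with $|g-u|\le\delta u$ on all three parts.

▷ *An inner polytope.* By (6), $\mu(Q)\le1/16$. For $q\in Q$, the set $\frac{15}{16}q+\frac1{16}Q$ thus contains an integer point of $Q$ within distance $1/16$ of $q$.

Let $\mathcal S_1$ be a maximal $\frac18$-separated subset of $Q\cap\mathbb Z^j$, and let $H=\operatorname{conv}\mathcal S_1$. Then $|\mathcal S_1|\le17^j$ and $Q\subset H+D/4$. It follows that $D\subset(H-H)+D/2$, and comparing support functions gives $D/2\subset H-H$. By (6) and the convexity of $g$,

$$
\mu(H)\le\tfrac18,\qquad g\le(1+\delta)(1+t)\ \text{ on }H.\tag{9}
$$

▷ *Distant points.* By (F2), a translate $H'$ of $H$ contains a convex body $H_0=-H_0$ with $\operatorname{vol}H_0\ge16^{-j}\operatorname{vol}D$. Note that $H_0\subset D$.

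Take a maximal subset of $y_0+7D$ whose pairwise differences lie outside $H_0/4$. The translates of $H_0/8$ by its points are disjoint and lie in $y_0+8D$, so it has at most $1024^j$ points. For each of its points $z'$, choose an integer point in $z'+H'/4$, which is possible by (9). Let $\mathcal S_2$ consist of the chosen points that lie in $C$.

Every translate $z+H'/2$ contained in $C\cap(y_0+7D)$ meets $\mathcal S_2$. Indeed, some $z'$ lies in $z+H_0/4$, and then $z'+H'/4\subset z+H'/2$.

Suppose that $g(x)\le0$ for some $x\in C$ with $\|x-y_0\|\ge12$. Put $s=6/\|x-y_0\|\le1/2$. The set $(1-s)H+sx$ lies in $C$ and contains a translate of $H/2$. All its points are at distance between $5$ and $7$ from $y_0$. It therefore contains a point $y\in\mathcal S_2$.

By (9), $g(y)\le(1+\delta)(1+t)$. By (7), $u(y)>1+4t$, so $g(y)>(1-\delta)(1+4t)$. These bounds are incompatible, because $t\ge\delta$ and $\delta<1/5$.

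▷ *Nearby points.* It remains to treat integer points $x\in C$ with $\|x-y_0\|<12$.

If $t>\delta$, then $t/2$ is not wide, and (7) places these points in $y_0+24D_{t/2}$. Apply Lemma 5.2, and let $\mathcal S_3$ be the union of the inductive test sets of the slices. Its size is bounded by (8).

If $t=\delta$, let $o$ be the centroid of $H$. Use (9) to choose an integer point $z\in(o+H)/2$, and put $\mathcal S_3=\{z\}$. By (F1), $H-H\subset(j+1)(H-o)$, so

$$
z+\frac{D}{4(j+1)}\subset z+\tfrac12(H-o)\subset H .
$$

Since $\|z-x\|\le13$, the point $z''=z+4\delta(z-x)$ belongs to $H$. If $g(x)\le0$, convexity gives

$$
(1+4\delta)(1-\delta)\le(1+4\delta)g(z)\le g(z'')+4\delta g(x)\le(1+\delta)^2 .
$$

This is false for $0<\delta<1/5$.

Thus $\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$ is a test set. Its size is at most $17^j+1024^j+1537\rho^2b^{j-1}\le b^j$. □

### 5.2 Regret Analysis

The continuous variables are handled by the exploration theorem of Bubeck and Eldan. Appendix A.2 states their theorem and derives the following form of it.

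**Lemma 5.4.** *A compact convex set of dimension at most $d$ is $\Gamma_d(\varepsilon)$-testable at each accuracy $\varepsilon\in(0,1]$, where*

$$
\Gamma_d(\varepsilon)=c_2(d+1)^{18}\ln^3\big(3(d+1)/\varepsilon\big)\ge1 .
$$

*Proof of Theorem 5.1.* Let $C'$ be the projection of $C$ to $\mathbb R^k$. For $z\in C'$, let $C_z$ be the fiber of $C$ over $z$. For a convex function $\phi$ on $\mathbb R^{k+d}$, define

$$
\phi^\flat(z)=\min_{C_z}\phi .
$$

This function is convex and lower semicontinuous on $C'$.

Fix $f\in\mathcal F$ and $\varepsilon\in[1/T,1]$, and put $u=f-f^*+\varepsilon$. Let $\mathcal S$ be the test set for $u^\flat$ from Lemma 5.3. For each $z\in\mathcal S$, define the following objects:

* $x_z$ is a minimizer of $f$ on $C_z$.
* $\varepsilon_z=\delta u^\flat(z)$, which lies in $[\delta/T,1]$.
* $\nu_z$ is the measure given by Lemma 5.4 for $f$ on $C_z$ at accuracy $\varepsilon_z$.

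Let $\nu$ choose $z\in\mathcal S$ uniformly, and then return $x_z$ or a sample of $\nu_z$ with equal probability. This measure is supported on $\mathcal K$.

Suppose that $g\in\mathcal F$ and $\min_{\mathcal K}g\le f^*-\varepsilon$. Then $g^\flat-f^*+\varepsilon$ is nonpositive at an integer point. So some $z\in\mathcal S$ has $|g^\flat(z)-f^\flat(z)|>\varepsilon_z$.

If $g^\flat(z)>f^\flat(z)+\varepsilon_z$, then $g(x_z)-f(x_z)>\delta u(x_z)$.

If $g^\flat(z)<f^\flat(z)-\varepsilon_z$, then Lemma 5.4 applies on $C_z$. On this fiber $f-f^\flat(z)+\varepsilon_z\ge\delta u$, and therefore

$$
\int\Big(\frac{g-f}u\Big)^2d\nu_z\ge\frac{\delta^2}{\Gamma_d(\delta/T)} .
$$

In both cases (3) holds with

$$
\Gamma=2\,(2600\rho^2)^k\,\delta^{-2}\,\Gamma_d(\delta/T).
$$

Substitute this value, $h=2^k(d+1)$ and $n=k+d$ into (4). Since $\rho=O(\ln^32k)$, the stated bound follows. □

## 6 REGRET LOWER BOUNDS

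An $h$-armed bandit has regret of order $\sqrt{hT}$, so one might expect polynomial dependence on the Helly number in general. The first part of the next theorem rules this out. The second part shows that the regret on integer points can exceed $\sqrt{2^kT}$ by an exponential factor.

**Theorem 6.1.**

*(a) For every $h\ge13$, there is a compact $\mathcal K\subset\mathbb R^3$ with Helly number at most $h$ such that $\mathrm{regret}_T(\mathcal K)\ge c_3e^{h/60}\sqrt T$ for all $T\ge2^h$.*

*(b) For every $k\ge2$, there is a polytope $C\subset\mathbb R^k$ such that $\mathrm{regret}_T(C\cap\mathbb Z^k)\ge c_3\,1.45^k\sqrt T$ for all $T\ge5^k$.*

Both parts exhibit many points, each of which can be made optimal almost without changing the cost elsewhere. The following lemma is proved in Appendix A.3.

**Lemma 6.2.** *Let $X\subset\mathcal K$ be finite and nonempty. Let $u$ be convex on $\mathbb R^n$, with $\min_{\mathcal K}u=1$ and $u=U\ge2$ on $X$. Put $\omega=|X|/U$, and let $0\le\theta\le\min\{1/4,\omega^{-1/2}\}$. Suppose that each $x\in X$ has a convex function $g_x$ on $\mathbb R^n$ with*

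$$
0\le g_x(x)\le\theta,\qquad|g_x-u|\le\theta\ \text{ on }\mathcal K\setminus\{x\}.
$$

*Then $\mathrm{regret}_T(\mathcal K)\ge\sqrt{\omega T}/960$ for all $T\ge\omega(\max_{\mathcal K}u)^2$.*

### 6.1 A Recursive Set in Three Dimensions

*Proof of Theorem 6.1(a).* Let $q=\lfloor(h-1)/12\rfloor$, and fix a small $\kappa\in(0,1/4]$.

▷ *The set.* For each word $v$ over $\{1,2,3\}$ of length at most $q$, we construct a closed ball $Z_v$ with center $p_v$ and a nonconstant affine function $\phi_v$ with $\phi_v(p_v)=1$. Each word of length less than $q$ also receives three further balls, called its *blockers*.

Let $O_v$ be the union, over the proper prefixes $v'$ of $v$, of the blockers of $v'$ and the two balls $Z_{v'a}$ for which $v'a$ is not a prefix of $v$. We maintain $\phi_v\le3/4$ on $O_v$. For the empty word this condition is vacuous, and we start from any ball.

Given $Z_v$ and $\phi_v$, choose three noncollinear points $p_{v1},p_{v2},p_{v3}$ in the interior of $Z_v$ on the plane $\phi_v=1$. For $a\in\{1,2,3\}$, let $\tau_a$ be an affine function equal to $1$ at $p_{va}$ and to $0$ at the other two points. Put

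$$
\phi_{va}=\tau_a+s(\phi_v-1),
$$

with $s$ so large that $\phi_{va}\le0$ on the compact set $O_v$.

Place balls of one common radius around the three points and their three midpoints. Take the radius so small that the six balls are disjoint and lie in $Z_v$, and that on each ball every $\phi_{va}$ is within $\kappa$ of its value at the center. The first three balls are the $Z_{va}$, and the other three are the blockers of $v$. The invariant holds because $1/2+\kappa\le3/4$.

Let $X=\{p_v:|v|=q\}$. Let $\mathcal K$ be the union of $X$ and all blockers.

▷ *The Helly number.* Consider a finite family of closed convex sets with no common point in $\mathcal K\cap Z_v$, where $|v|<q$. By Helly's theorem, at most twelve members exclude the three blockers of $v$. Their intersection meets at most one ball $Z_{va}$, because the midpoint of points from two such balls lies in a blocker. Hence

$$
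h(\mathcal K\cap Z_v)\le12+\max_ah(\mathcal K\cap Z_{va}),
$$

and so $h(\mathcal K)\le12q+1\le h$.

▷ *The functions.* Identify each $x\in X$ with its word. With $v$ ranging over nonempty words, define

$$
u=\max\Big\{1,\ \max_v2^{|v|}\phi_v\Big\},\qquad g_x=\max\Big\{0,\ \max_{v\text{ not a prefix of }x}2^{|v|}\phi_v\Big\}.
$$

Let $y$ lie in a blocker of a word $r$, or let $y=p_r$ with $|r|=q$. For a word $v=v'a$ there are three cases.

* If $v'$ is not a prefix of $r$, then $y\in O_{v'}$ and $\phi_v(y)\le0$.
* If $v'$ is a proper prefix of $r$, then $\phi_v(y)$ is within $\kappa$ of $1$ when $v$ is a prefix of $r$, and within $\kappa$ of $0$ otherwise.
* If $v'=r$, then $\phi_v(y)$ is within $\kappa$ of $1/2$ for two letters $a$, and within $\kappa$ of $0$ for the third.

In the last case, at least one of the two words is not a prefix of $x$. So on a blocker of $r$, both $u$ and $g_x$ are within $2^q\kappa$ of $2^{|r|}$.

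On $X$ we have $u=2^q$. Also $g_x=2^q$ on $X\setminus\{x\}$, and $0\le g_x(x)\le2^q\kappa$. Finally, $u=1$ at the center of a blocker of the empty word.

For small $\kappa$, Lemma 6.2 applies with $\theta=2^{q+1}\kappa$ and $\omega=(3/2)^q$. It gives regret at least $(3/2)^{q/2}\sqrt T/960$ for $T\ge6^q$. The claim follows, since $6^q\le2^h$ and $\ln(3/2)/24>1/60$. □

### 6.2 A Product of Lattice Triangles

*Proof of Theorem 6.1(b).* Let $q=\lfloor k/2\rfloor$. Let $C$ be the product of $q$ copies of the triangle with vertices $(0,0),(2,0),(0,2)$, with a zero coordinate appended if $k$ is odd. The integer points of the triangle are its three vertices and its three edge midpoints.

For $y\in\mathcal K=C\cap\mathbb Z^k$, let $i(y)$ be the number of factors in which $y$ is a vertex. The point $y$ is the center of a face $F_y$ of $C$ that is a product of edges and vertices. Every other point $y'\in\mathcal K\cap F_y$ has $i(y')\ge i(y)+1$.

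Any affine function on $F_y$ has an affine extension that is nonpositive on $\mathcal K\setminus F_y$. To obtain one, take any extension and subtract a large multiple of an affine function that vanishes on $F_y$ and is positive on the rest of $C$.

Extend the constant $2^{i(y)}$ in this way for each $y$, and let $u$ be the maximum of the extensions. Then $u(y)=2^{i(y)}$ on $\mathcal K$.

Now fix $x\in\mathcal K$. For each $y\ne x$, define an affine function $a_y$ on $F_y$ as follows.

* If $x\notin F_y$, take the constant $u(y)$.
* If $x\in F_y$, then in some factor $y$ is the midpoint of an edge and $x$ is an endpoint. Take the affine function of that factor with value $0$ at this endpoint and $2u(y)$ at the other.

Extend $a_y$ as above. Then $a_y(y)=u(y)$, $a_y(x)\le0$, and $a_y\le u$ on $\mathcal K$. Thus $g_x=\max\{0,\max_{y\ne x}a_y\}$ vanishes at $x$ and equals $u$ on the rest of $\mathcal K$.

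For $1\le i\le q$, the set $X=\{x\in\mathcal K:i(x)=i\}$ has $\omega=3^q\binom qi2^{-i}$. These values sum to $4.5^q-3^q$, so one of them is at least $4.5^q/(3q)$. Lemma 6.2 applies with $\theta=0$ for $T\ge18^q$. The claim follows, since $18^q\le5^k$ and $1.45^4<4.5$. □

## 7 EXTENSIONS AND OPEN QUESTIONS

### 7.1 Non-Convex Costs with a Known Structure

Suppose that decisions lie in an arbitrary set $\mathcal X$ and that the costs have the form $F_t(\Phi(x))\in[0,1]$. Here $\Phi:\mathcal X\to\mathbb R^n$ is known and the unknown functions $F_t$ are convex. Playing $x$ is equivalent to playing $\Phi(x)$. Theorem 4.1 therefore applies whenever $\Phi(\mathcal X)$ is compact with finite Helly number.

For example, fixed transaction charges on assets traded in whole lots can be modeled by one binary variable per asset. Theorem 5.1 then covers the resulting non-convex costs.

### 7.2 Remaining Gaps

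In fixed dimension $n\ge3$, the logarithm of the worst-case leading factor lies between $\Omega(h)$ and $O(h\ln h)$. For $k$ integer variables it lies between $\Omega(k)$ and $O(k\ln\ln k)$. The extra factor in the latter bound comes only from $\rho$ in (5). We have not closed either gap, nor determined the optimal power of $\ln T$.

Lemma 4.3 proves that a strategy exists and gives no useful bound on its running time. Whether Theorem 5.1 can be matched by a polynomial-time algorithm for each fixed $k$ remains open.

## 8 CONCLUSION

For bounded convex costs and an oblivious adversary, $\tilde O(\sqrt T)$ bandit regret does not require a convex decision set. Compactness and a finite Helly number suffice, because they allow optimality to be certified from approximate values at a bounded number of feasible points. Mixed-integer sets admit this rate independently of the ranges of their variables. The price of non-convexity appears in the leading factor, which can be exponential in the Helly number.

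## A PROOFS

### A.1 Proof of the Second Case of Corollary 4.2

Call a finite set $X\subset\mathcal Z$ a *hole* if it is in convex position and $\mathcal Z\cap\operatorname{conv}X=X$. We first show that $h(\mathcal Z)\le(n+1)q$ if every hole has at most $q$ points. Closely related statements appear in [1, 7].

Let $C_1,\dots,C_m$ be a minimal family of closed convex sets with no common point in $\mathcal Z$. Intersecting its members with a sufficiently large ball preserves minimality, so we may assume that they are compact. Let $I=\bigcap_iC_i$. If $I$ is empty, then $m\le n+1$.

Otherwise, call $\phi:\mathbb R^n\to\mathbb R$ *admissible* if it is differentiable, strictly convex and superlinear, is negative on $I$, and has minimum $0$ on $\mathcal Z$. For small $\kappa>0$, a shift of $\operatorname{dist}(z,I)^2+\kappa\|z\|_2^2$ by a constant is admissible.

By strict convexity, every finite subset of $X_\phi=\{x\in\mathcal Z:\phi(x)=0\}$ is a hole. Hence $|X_\phi|\le q$. Choose an admissible $\phi$ with $|X_\phi|$ maximal, and let $a_x$ be its tangent at $x\in X_\phi$.

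Suppose that some $y\in\mathcal Z$ has $a_x(y)<0$ for all $x\in X_\phi$. Choose $\chi(z)=s\|z-y\|_2^2-s'$, with $s'>0$ small and $s$ large, so that $\min(\chi-a_x)>0$ for all $x\in X_\phi$. Let $\psi$ be the largest convex minorant of $\min\{\phi,\chi\}$. It has the following properties.

* It is differentiable and superlinear, because its conjugate $\max\{\phi^*,\chi^*\}$ is finite and strictly convex.
* It equals $\phi$ near $X_\phi$, because the tangents of $\phi$ at nearby points lie below $\chi$.
* It satisfies $\psi\le\phi$ and $\psi(y)<0$.

Let $\phi_t=(1-t)\phi+t\psi$, and take the largest $t\in[0,1]$ for which $\phi_t\ge0$ on $\mathcal Z$. Then $t<1$, so $\phi_t$ is admissible, and it vanishes on $X_\phi$.

For each $t'\in(t,1]$, some point of $\mathcal Z$ has $\phi_{t'}<0$. These points lie in the compact set $\{\psi\le0\}$ and outside a fixed neighborhood of $X_\phi$. A limit point as $t'\downarrow t$ is a new zero of $\phi_t$ on $\mathcal Z$, contradicting maximality.

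Thus the halfspaces $\{a_x\ge0\}$, $x\in X_\phi$, cover $\mathcal Z$. Each of them misses $I$, so by Helly's theorem it misses the intersection of at most $n+1$ of the $C_i$. Minimality gives $m\le(n+1)q$.

Consequently, if $h(\mathcal Z)=\infty$, there are arbitrarily large holes $X$, and each is a compact section. For $x\in X$, convex position provides a convex function equal to $0$ at $x$ and to $1$ on the rest of $X$. Choose $x$ uniformly and use this cost at every iteration. The player finds $x$ with probability at most $T/|X|$, so the regret is at least $T(1-T/|X|)$. Letting $|X|\to\infty$ finishes the proof. □

### A.2 Proof of Lemma 5.4

We use the following result [9, Theorem 1].

*Let $V\subset\mathbb R^r$ be a convex body of diameter at most $1$. Let $f:V\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\varepsilon'>0$. There is a probability measure $\nu$ on $V$ such that every convex $1$-Lipschitz $g:V\to\mathbb R$ with $\min_Vg<-\varepsilon'$ satisfies*

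$$
\nu\Big\{|f-g|>\frac{c_4\max\{\varepsilon',f\}}{r^{7.5}\ln(1+r/\varepsilon')}\Big\}>\frac{c_4}{r^3\ln(1+r/\varepsilon')} .
$$

Let $V$ now be the set in Lemma 5.4, and let $r$ be its dimension. If $r=0$, then (3) holds with $\Gamma=1$. Otherwise, work in the affine hull of $V$. By John's theorem, we may assume that $V$ contains the unit ball and lies in the ball of radius $r$.

Put $V'=(1-\varepsilon/3)V$. Convex functions from $V$ to $[0,1]$ are $(3/\varepsilon)$-Lipschitz on $V'$. If $\min_Vg\le f^*-\varepsilon$, then

$$
\min_{V'}g\le\min_Vg+\varepsilon/3<f^*-\varepsilon/2 .
$$

Shrink the domain $V'$ by the factor $2r$, and multiply $f-f^*$ and $g-f^*$ by $\varepsilon/(6r)$. The cited theorem applies with $\varepsilon'=\varepsilon^2/(12r)$. Since $\max\{\varepsilon/2,f-f^*\}\ge(f-f^*+\varepsilon)/3$, the integral in (3) is at least

$$
\frac{c_4^3}{9r^{18}\ln^3(1+12r^2/\varepsilon^2)} .
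$$

This proves the lemma. □

### A.3 Proof of Lemma 6.2

Let $\xi_1,\dots,\xi_T$ be independent with density $\varphi(s)=4\cos^2(2\pi s)$ on $[-1/4,1/4]$. Since $\int((\sqrt\varphi)')^2=4\pi^2$, the Hellinger affinity between $\varphi$ and its shift by $\zeta$ satisfies

$$
\int\sqrt{\varphi(s)\varphi(s-\zeta)}\,ds\ge1-20\zeta^2 .\tag{10}
$$

Put $\varepsilon=\frac1{30}\sqrt{\omega/T}$. The null environment uses $f_t=\frac12+\xi_t+\varepsilon u$, and environment $x$ uses $f_t=\frac12+\xi_t+\varepsilon g_x$. The assumption on $T$ ensures that all these costs belong to $\mathcal F$.

Suppose that a strategy has regret at most $\varepsilon T/32=\sqrt{\omega T}/960$ on every cost sequence. In the null environment, each play in $X$ incurs regret $\varepsilon(U-1)\ge\varepsilon U/2$. So some $x\in X$ is played at most $T/(16U|X|)$ times in expectation.

Let $m=T/(4U|X|)$, and let $E$ be the event that $x$ is played at most $m$ times. By Markov's inequality, $E$ has probability at least $3/4$ in the null environment.

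Stop the strategy just before it would exceed $m$ plays of $x$. The stopped run determines $E$. Along every stopped run, the squared shifts between the observations of the two environments sum to at most

$$
\varepsilon^2(T\theta^2+mU^2)\le\frac1{900}\Big(1+\frac14\Big)=\frac1{720}.
$$

Condition on the strategy's internal randomness. Backward induction using (10) and $(1-a)(1-b)\ge1-a-b$ shows that the affinity of the two stopped runs is at least $1-20/720$. Their total variation distance is therefore at most $\sqrt{40/720}<1/4$.

Thus $E$ has probability at least $1/2$ in environment $x$. On $E$, at least $7T/8$ plays differ from $x$, and each incurs regret at least $\varepsilon(1-2\theta)\ge\varepsilon/2$. The expected regret is at least $7\varepsilon T/32$, which is a contradiction. □
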